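# Backward Stability of a Complete Run of the Bilinear Iterative Rational Krylov Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bilinear Iterative Rational Krylov Algorithm (BIRKA) reduces a large bilinear system by solving a sequence of large linear systems. When these are solved iteratively, under a Petrov-Galerkin condition, each step is known to be exact for a nearby system that changes with the step. We ask whether one nearby system accounts for the whole computation. In general it does not. We construct systems of fixed order, reduced to order one, for which a single solver error of size $\varepsilon$ leads to a limit that exact BIRKA does not approach on any stable system within distance $c/\log(1/\varepsilon)$. We then give an implementation that recycles earlier solutions and calls an arbitrary solver with relative tolerance $\varepsilon$. Its whole run is the exact run on one system in which $A$ is replaced by $A+F$, with $\|F\|=O(\varepsilon)$. This assumes exact arithmetic outside the solver and uniformly invertible projected operators. The latter holds for dissipative systems with stable, suitably normalized iterates. We also determine the condition number of a linearly attracting limit.

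## 1. Introduction

A bilinear dynamical system with $m$ inputs and $p$ outputs has the form

$$
\zeta:\qquad \dot x=Ax+\sum_{k=1}^m N_k\,x\,u_k+Bu,\qquad y=Cx, \tag{1}
$$

where $A,N_k\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. We write $\zeta=(A,N_k,B,C)$. If all $N_k$ vanish, the system is linear.

Model reduction replaces (1) by a system of order $r\ll n$ with nearly the same input-output behaviour. For linear systems, the Iterative Rational Krylov Algorithm (IRKA) [1] looks for a stationary point of the $H_2$ error. BIRKA [2, 3] does the same for bilinear systems. Each of its steps solves two linear systems with $nr$ unknowns. For large $n$ these are solved iteratively, and hence only up to a tolerance.

Beattie, Gugercin and Wyatt [4] studied such errors in the linear case. If the residuals satisfy a Petrov-Galerkin condition, the computed model is the exact interpolant of a system with state matrix $A+F$. Choudhary and Ahuja carried this analysis over to BIRKA [5] and to its truncated variant [6]. Backward stable stopping criteria for IRKA are given in [7].

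The matrix $F$ of [4, 5, 6] belongs to one step. Backward stability of the algorithm, as defined in [8] and adopted in [5], requires one nearby system on which exact BIRKA returns the computed output. We show that the stepwise property does not imply this, and that a different implementation achieves it.

- **The usual implementation is not backward stable** (Theorem 3). The backward error can exceed $c/\log(1/\varepsilon)$ although only one solve is inexact, and that solve has a Petrov-Galerkin residual and a stepwise perturbation below $\varepsilon$. The example has one input, one output and $r=1$. Only its matrix $C$ and its initial guess depend on $\varepsilon$, and the solver error is chosen adversarially.
- **A recycling implementation is backward stable** (Theorem 1 and Corollary 1). It makes at most $4r$ solver calls per step, at one fixed tolerance, and works with any solver. The iteration need not converge, and the bound does not involve the conditioning of the computed bases. We assume known bounds on the operators that occur (Assumption 1) and exact arithmetic outside the solver.
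- **The accuracy of the limit is governed by the convergence rate** (Theorem 2). A stable, minimal, linearly attracting limit has condition number $1/(1-\lambda)$, where $\lambda$ is the largest eigenvalue of the Jacobian of the iteration.

Several ingredients have earlier sources. Greenbaum [9] explained an entire perturbed Lanczos run by one larger matrix. In inexact Arnoldi methods, errors attached to orthogonal vectors merge into one perturbation [10], and projected secant updates [11] preserve earlier equations in the same way. Recycling was applied to IRKA in [12], and it is used in [6, 13] to enforce additional orthogonality conditions. The obstacle specific to BIRKA is that its equations are coupled matrix equations, for which a small residual does not imply a small backward error [14]. Lemma 1 removes this obstacle. The counterexample uses delayed loss of stability in analytic maps [16, 17], and Lemma 2 adapts Neishtadt's iteration [15].

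Section 2 recalls BIRKA. Section 3 presents the stable implementation, and Section 4 analyzes its assumption and its accuracy. Section 5 contains the counterexample, and Section 6 concludes. We use the following notation.

a. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_2$ is the spectral norm. Linear operators on matrices carry the norm induced by $\|\cdot\|$.

b. $X^+$ is the pseudoinverse of $X$, and $\sigma_j(X)$ is its $j$th largest singular value, taken as $0$ beyond the rank.

c. A system is *stable* if $A^TH+HA+\sum_k N_k^THN_k\prec0$ for some $H\succ0$. Equivalently, $AP+PA^T+\sum_kN_kPN_k^T\prec0$ for some $P\succ0$ [18].

d. The $H_2$ norm of a stable system is the $L^2$ norm of the family of its Volterra kernels [19]. For $m=1$ these are $h_k(t_1,\dots,t_k)=Ce^{At_k}N\cdots Ne^{At_1}B$.

## 2. The Petrov-Galerkin Model Reduction Framework

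For a reduced model $(\check A,\check N_k,\check B,\check C)$, define an operator on $\mathbb R^{n\times r}$ and its adjoint by

$$
\mathcal LV=AV+V\check A^T+\sum_kN_kV\check N_k^T,\qquad
\mathcal L^*W=A^TW+W\check A+\sum_kN_k^TW\check N_k .
$$

**Algorithm 1 (BIRKA [2]).** Choose an initial reduced model and repeat the following.

1. Solve $\mathcal LV=-B\check B^T$ and $\mathcal L^*W=-C^T\check C$.
2. With $G=W^TV$, set $\check A=G^{-1}W^TAV$, $\check N_k=G^{-1}W^TN_kV$, $\check B=G^{-1}W^TB$ and $\check C=CV$.

We assume that $G$ is invertible. Diagonalizing $\check A$ or orthonormalizing $V$ and $W$, as is done in [5], changes the exact iterates only by similarity. We identify similar reduced models.

Let $\widetilde V,\widetilde W$ be inexact solutions, with residuals $R_B=\mathcal L\widetilde V+B\check B^T$ and $R_C=\mathcal L^*\widetilde W+C^T\check C$. The Petrov-Galerkin condition of [4, 5] is

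$$
\widetilde W^TR_B=0,\qquad \widetilde V^TR_C=0. \tag{2}
$$

If it holds, the inexact step is the exact step for $A+F$, where

$$
F=-R_B(\widetilde W^T\widetilde V)^{-1}\widetilde W^T-\widetilde V(\widetilde W^T\widetilde V)^{-1}R_C^T . \tag{3}
$$

## 3. Backward Stability

A run with solver tolerance $\varepsilon$ is backward stable if there is one system $\widetilde\zeta$ that meets two conditions.

- *First condition.* Exact BIRKA on $\widetilde\zeta$, from the same initial guess, returns the computed output.
- *Second condition.* $\|\widetilde\zeta-\zeta\|_{H_2}=O(\varepsilon)$.

We obtain the first condition for all iterates at once. A *solver call* is any procedure that returns an approximate solution of a linear system with relative residual at most $\varepsilon$.

### 3.1. The First Condition

#### 3.1.1. A single matrix equation

Let $\mathcal M$ be a linear operator on $\mathbb R^{d\times r}$, and put $\mathcal M_EZ=\mathcal MZ+EZ$. We seek $X$ and a small $E$ with $\mathcal M_EX=D$ exactly. A residual $R$ can be absorbed by $E=RX^+$ only if it vanishes on $\ker X$, and even then $X^+$ may be very large. We therefore secure the singular values of $X$ one at a time.

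In the algorithm, $R=D-\mathcal M_EX$ and $\Pi=I-X^+X$ always refer to the current $X$ and $E$. To *advance by* $Z$ means to set

$$
E\leftarrow E+(R-\mathcal M_EZ)X^+\quad\text{and then}\quad X\leftarrow X+Z .
$$

**Algorithm 2.** Given $\mathcal M$, $D$ and $\alpha>0$, start with $X=0$ and $E=0$. Go to line 3 whenever $R=0$.

1. For $j=0,\dots,r-1$:
   - a. If $\|R\|\le\alpha\sigma_{j+1}(X)/4$, go to line 1e.
   - b. Replace $X$ by its best approximation of rank $j$.
   - c. Minimize $\|(R-\mathcal M_EZ)\Pi\|$ over all $Z$ with $Z=XX^+Z\Pi$. If the minimum is at most $\|R\|/4$, advance by the minimizer and repeat line 1c.
   - d. Call the solver for $(\mathcal M_EZ)\Pi=R\Pi$ with unknown $Z=Z\Pi$, and advance by $Z$.
   - e. Call the solver for $\mathcal M_EZ=R$, and set $X\leftarrow X+Z$.
2. Set $E\leftarrow E+RX^+$.
3. Set $E\leftarrow EXX^+$, and return $X$ and $E$.

Line 1c leaves the range of $X$ unchanged. Once $\mathcal M$ has been applied to at most $r^2$ basis matrices, it is a dense computation whose size does not depend on $d$. If it repeats forever, it converges geometrically to a pair with $R=0$, as shown below, and we take this limit. We treat this dense iteration as exact, just as we treat singular value decompositions.

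**Lemma 1.** *Suppose that $\|\mathcal M\|\le\beta/2$, and that*

$$
\|(\mathcal MZ)\Pi\|\ge2\alpha\|Z\|\qquad\text{whenever } Z=Z\Pi,
$$

*for $\Pi=I$ and for each $\Pi$ used in lines 1c and 1d. Let $\kappa=\beta/\alpha$ and $\varepsilon\le(1240\kappa^3r^{3/2})^{-1}$. Then Algorithm 2 makes at most $2r$ solver calls, and its output satisfies*

$$
\mathcal MX+EX=D,\qquad E=EXX^+,\qquad \|E\|\le30\kappa^2r^{3/2}\alpha\varepsilon .
$$

*Proof.* The claimed bound on $\|E\|$ is less than $\alpha$, and we verify it inductively along the computation. We may therefore use $\|\mathcal M_E\|\le\beta$ and $\|(\mathcal M_EZ)\Pi\|\ge\alpha\|Z\|$ for $Z=Z\Pi$. In particular, each $Z$ computed in lines 1c–1e has $\|Z\|\le2\|R\|/\alpha$.

We show that pass $j$ either reaches $R=0$ or ends with

$$
\|R\|\le\varepsilon\alpha\,\sigma_{j+1}(X). \tag{4}
$$

It suffices to enter line 1e with

$$
\|R\|\le\alpha\sigma_{j+1}(X)/4. \tag{5}
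$$

Indeed, then $\|Z\|\le\sigma_{j+1}(X)/2$. So line 1e at most halves $\sigma_{j+1}$, while the residual gains a factor $\varepsilon$.

Suppose that (5) fails in line 1a. Put $t=\|R\|/(\alpha\sigma_j(X))$ if $j\ge1$, and $t=0$ if $j=0$. By (4) for the preceding pass, $t\le\varepsilon$. Line 1b changes $X$ by at most $4\sqrt r\|R\|/\alpha$ and preserves $\sigma_j$. After it, $X$ has rank $j$ and

$$
t\le t_0:=5\kappa\sqrt r\,\varepsilon .
$$

*Effect of an advance.* Put $R'=R-\mathcal M_EZ$, so that $\|R'\|\le3\kappa\|R\|$. The new residual is $R'\Pi-R'X^+Z$, and $\|X^+Z\|\le2t$. Hence

$$
\|R_{\rm new}\|\le\|R'\Pi\|+6\kappa t\|R\|,\qquad \|E_{\rm new}-E\|\le3\kappa\alpha t. \tag{6}
$$

*Line 1c.* Here $XZ^T=0$, and the range of $Z$ lies in that of $X$. Thus $(X+Z)(X+Z)^T=XX^T+ZZ^T$, the rank stays $j$, and $\sigma_j$ does not decrease. Since $6\kappa t_0\le1/4$, (6) shows that each advance at least halves both $\|R\|$ and $t$. If the loop is infinite, $X$ and $E$ therefore converge and $R\to0$. In either case, lines 1c and 1d together change $E$ by at most

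$$
6\kappa\alpha t_0=30\kappa^2\sqrt r\,\alpha\varepsilon .
$$

*Line 1d.* Let $Z_\perp=(I-XX^+)Z$. The matrix $Z-Z_\perp$ was admissible in the last minimization of line 1c, whose value exceeded $\|R\|/4$. So $\beta\|Z_\perp\|\ge(1/4-\varepsilon)\|R\|$, and

$$
\|Z_\perp\|_2\ge\frac{\|R\|}{5\beta\sqrt r}.
$$

We have $X+Z=(X+Z_\perp)(I+X^+Z)$. The second factor has the inverse $I-X^+Z$, whose spectral norm is at most $2$. The matrices $X$ and $Z_\perp$ have orthogonal row spaces and orthogonal column spaces, and $\|Z_\perp\|_2\le\sigma_j(X)$ if $j\ge1$. Therefore

$$
\sigma_{j+1}(X+Z)\ge\tfrac12\|Z_\perp\|_2\ge\frac{\|R\|}{10\beta\sqrt r}.
$$

On the other hand, (6) gives

$$
\|R_{\rm new}\|\le(\varepsilon+6\kappa t_0)\|R\|\le31\kappa^2\sqrt r\,\varepsilon\|R\|\le\frac{\|R\|}{40\kappa\sqrt r}.
$$

These two estimates give (5), and hence (4).

After the last pass, $X$ has full column rank unless $R=0$. Line 2 then removes the residual and changes $E$ by at most $\varepsilon\alpha$. Pass $0$ does not change $E$, so the changes add up to at most the stated bound. Line 3 preserves $EX$ and does not increase $\|E\|$. ∎

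#### 3.1.2. The whole run

Later solves must not disturb the equations satisfied by earlier solutions. We keep the span $\mathcal S$ of the columns of all earlier $V$ and $W$, and we perturb $A$ only on $\mathcal S^\perp$. Let $U_1$ and $U_2$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$.

Let $\mathcal L_F$ be $\mathcal L$ with $A$ replaced by $A+F$, and define its blocks by $\mathcal L_{ij}Z=U_i^T\mathcal L_F(U_jZ)$. To solve $\mathcal L_FV=D$, apply Algorithm 2 to the Schur complement and the reduced right-hand side,

$$
\mathcal M=\mathcal L_{22}-\mathcal L_{21}\mathcal L_{11}^{-1}\mathcal L_{12},\qquad
U_2^TD-\mathcal L_{21}\mathcal L_{11}^{-1}U_1^TD .
$$

With its output $X,E$, set

$$
V=U_1\mathcal L_{11}^{-1}(U_1^TD-\mathcal L_{12}X)+U_2X,\qquad F\leftarrow F+U_2EU_2^T . \tag{7}
$$

The update adds $Z\mapsto EZ$ to $\mathcal L_{22}$ and leaves the other blocks unchanged. So $\mathcal L_FV=D$ holds exactly for the updated $F$. In a computation, $U_2$ is represented by the projector $I-U_1U_1^T$, and $F$ is stored in low-rank form.

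**Algorithm 3 (recycling BIRKA).** Choose an initial reduced model, set $F=0$ and $\mathcal S=\{0\}$, and repeat the following.

1. Compute $V$ and update $F$ by (7), with $D=-B\check B^T$. Add the columns of $V$ to $\mathcal S$.
2. Compute $W$ in the same way from $\mathcal L_F^*$ and $D=-C^T\check C$, using the update $F\leftarrow F+U_2E^TU_2^T$. Add the columns of $W$ to $\mathcal S$.
3. Perform line 2 of Algorithm 1 with $A+F$ in place of $A$.

The *compression* of an operator to a subspace is its restriction followed by orthogonal projection onto that subspace. The subspaces relevant here are

$$
\mathcal H(\mathcal S,\Pi)=\{Z\in\mathbb R^{n\times r}:\ U_2^TZ=U_2^TZ\Pi\}.
$$

**Assumption 1.** There are known numbers $0<\omega\le\Lambda$ such that $\|\mathcal L\|\le\Lambda$ in every step. In every solve, the compression of $\mathcal L$ (or $\mathcal L^*$) to $\mathcal H(\mathcal S,\Pi)$ has smallest singular value at least $\omega$, for $\Pi=0$, for $\Pi=I$, and for each $\Pi$ used by Algorithm 2.

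Suppose for the moment that $\|F\|\le\omega/2$. The corresponding compressions of $\mathcal L_F$ then have singular values in $[\omega/2,\,3\Lambda/2]$. This gives $\|\mathcal M\|\le6\Lambda^2/\omega$. The compression of $\mathcal M$ to $\{Z=Z\Pi\}$ is a Schur complement of the compression of $\mathcal L_F$ to $\mathcal H(\mathcal S,\Pi)$. Its inverse is a block of the inverse of the latter, and so has norm at most $2/\omega$. Hence Lemma 1 applies with

$$
\alpha=\omega/4,\qquad \beta=12\Lambda^2/\omega,\qquad \kappa=48(\Lambda/\omega)^2 . \tag{8}
$$

Consider $K$ steps, and put $K_0=\min(K,n)$. A nonzero update of $F$ enlarges $\mathcal S$. So each of lines 1 and 2 produces at most $K_0$ nonzero updates, and each update has rank at most $r$.

Since $E=EXX^+$, the row space of an update from line 1 consists of directions that have just been added to $\mathcal S$. These updates are therefore mutually orthogonal in the Frobenius inner product. The same holds for line 2, by considering column spaces. Lemma 1 now gives

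$$
\|F\|\le2\sqrt{K_0}\cdot30\kappa^2r^{3/2}\alpha\varepsilon=15\kappa^2r^{3/2}\sqrt{K_0}\,\omega\varepsilon .
$$

If $\varepsilon\sqrt{K_0}\le(1240\kappa^3r^{3/2})^{-1}$, this is less than $\omega/2$. By induction over the solves, the provisional bound on $F$ is thus justified.

Finally, each update and its transpose annihilate all previously computed $V$ and $W$. Every earlier equation, and every earlier product $W^T(A+F)V$, therefore remains valid for the final $F$. The equations have unique solutions because $\|F\|\le\omega/2$. We have proved the following theorem.

**Theorem 1.** *Run Algorithm 3 for $K\le\infty$ steps, with the parameters (8) and with exact arithmetic outside the solver. Suppose that Assumption 1 holds, that each $W^TV$ is invertible, and that*

$$
\varepsilon\le\big(1240\,\kappa^3r^{3/2}\sqrt{K_0}\big)^{-1},\qquad K_0=\min(K,n).
$$

*Then each step makes at most $4r$ solver calls. There is one matrix $F$ with*

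$$
\|F\|\le15\,\kappa^2r^{3/2}\sqrt{K_0}\,\omega\,\varepsilon,\qquad \operatorname{rank}F\le2rK,
$$

*such that exact BIRKA on $\widetilde\zeta=(A+F,N_k,B,C)$, from the same initial guess, produces the same $K$ iterates.*

### 3.2. The Second Condition

Let $\zeta$ be stable. Then $\widetilde\zeta$ is stable for small $F$, and $\|\widetilde\zeta-\zeta\|_{H_2}^2$ is obtained from a nonsingular generalized Lyapunov equation [19]. It is therefore a smooth function of $F$. This function is nonnegative and vanishes at $F=0$, so its gradient vanishes there too. Hence

$$
\|\widetilde\zeta-\zeta\|_{H_2}=O(\|F\|),
$$

with a constant that depends only on $\zeta$.

**Corollary 1.** *If $\zeta$ is stable and the hypotheses of Theorem 1 hold, then Algorithm 3 satisfies both conditions of backward stability as $\varepsilon\to0$. The constant depends only on $\zeta$, $r$, $\omega$, $\Lambda$ and $K_0$.*

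## 4. Analysis

### 4.1. Invertibility of the Compressed Operators

Assumption 1 excludes breakdown of the projected problems. It can be verified in advance for *dissipative* systems, that is, those with

$$
A+A^T+\sum_kN_k^TN_k\preceq-2\omega I .
$$

By notation (c), every stable system has this property, for some $\omega>0$, in suitable coordinates. Also, a similarity transformation of order $r$ brings any stable iterate to the form

$$
\check A+\check A^T+\sum_k\check N_k\check N_k^T\preceq0 .
$$

Using $2\langle N_kZ,Z\check N_k\rangle\le\|N_kZ\|^2+\|Z\check N_k\|^2$, we then get

$$
\langle Z,\mathcal LZ\rangle\le
\tfrac12\operatorname{tr}Z^T\Big(A+A^T+\sum_kN_k^TN_k\Big)Z+
\tfrac12\operatorname{tr}Z\Big(\check A+\check A^T+\sum_k\check N_k\check N_k^T\Big)Z^T
\le-\omega\|Z\|^2 .
$$

Every compression of $\mathcal L$ and $\mathcal L^*$ inherits this inequality. So for a dissipative system with stable iterates in this form, Assumption 1 requires only the upper bound $\Lambda$.

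### 4.2. Accuracy of the Reduced System

By Theorem 1, the error in the computed limit is the response of exact BIRKA to one perturbation of the system. The condition number of the reduced model, which is left open in [5], measures this response. Our derivation follows the geometric description of IRKA in [21]. Related formulas for linear systems and for general manifolds appear in [20, 22].

A realization is *minimal* if it is reachable and observable. Near a stable minimal realization, similarity classes have smooth coordinates $t$. The corresponding system $\gamma(t)\in H_2$ has an injective derivative.

To see this, take finite observability and reachability matrices $\mathcal O,\mathcal R$ of rank $r$, and a variation that leaves the kernels unchanged to first order. Differentiating $\mathcal O\mathcal R$ gives $\dot{\mathcal R}=S\mathcal R$ and $\dot{\mathcal O}=-\mathcal OS$, where $S=-\mathcal O^+\dot{\mathcal O}$. Differentiating $\mathcal O\check A\mathcal R$, $\mathcal O\check N_k\mathcal R$, $\mathcal O\check B$ and $\check C\mathcal R$ then shows that the variation is the infinitesimal similarity generated by $S$.

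**Theorem 2.** *Let $\zeta$ be stable. Suppose that exact BIRKA converges without breakdown to a stable minimal fixed point $\zeta_r$, where the Jacobian $J$ of the iteration has spectral radius less than one. Then $J$ has real eigenvalues. If $\lambda$ is the largest, the absolute $H_2$ condition number of $\zeta_r$ is $1/(1-\lambda)$.*

*For all sufficiently small $F$, exact BIRKA on $\widetilde\zeta=(A+F,N_k,B,C)$, from the same initial guess, converges to a model $\widetilde\zeta_r$ with*

$$
\|\widetilde\zeta_r-\zeta_r\|_{H_2}\le\frac{\|\widetilde\zeta-\zeta\|_{H_2}}{1-\lambda}+O(\|F\|^2).
$$

*In particular, this applies to the run in Theorem 1 when $K=\infty$ and $\varepsilon$ is small.*

*Proof.* The $H_2$ inner product of $\zeta$ with a stable reduced model is $\operatorname{tr}(CV\check C^T)$. Its gradients with respect to $\check A,\check N_k,\check B,\check C$ are

$$
W^TV,\qquad W^TN_kV,\qquad W^TB,\qquad CV .
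$$

Now put the next iterate in the place of $\zeta$. The two equations in Algorithm 1 then have the solutions $I$ and $G^T$, and the four gradients are unchanged. Near the fixed point, a step $t\mapsto t'$ therefore satisfies

$$
\langle\zeta-\gamma(t'),\partial_i\gamma(t)\rangle_{H_2}=0\qquad\text{for all } i .
$$

Choose coordinates in which the $\partial_i\gamma$ are orthonormal at the fixed point. Differentiation gives $dt'=J\,dt+\mathcal P\,d\zeta$, where

$$
J_{ij}=\langle\zeta-\zeta_r,\partial_i\partial_j\gamma\rangle_{H_2},\qquad
(\mathcal P\,d\zeta)_i=\langle d\zeta,\partial_i\gamma\rangle_{H_2}.
$$

Thus $J$ is symmetric. By the implicit function theorem, the derivative of the fixed point with respect to $\zeta$ is $(I-J)^{-1}\mathcal P$. Its norm is $1/(1-\lambda)$, which gives the condition number and the estimate.

For small $F$, the iteration is a contraction of a fixed neighbourhood of $\zeta_r$. The exact run enters that neighbourhood after finitely many steps, and by continuity so does the perturbed run. ∎

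## 5. A Counterexample

We return to Algorithm 1, whose solves have no memory. By continuity, a small enough tolerance is harmless for any one run that converges to a linearly attracting limit. What fails is uniformity over a bounded family of data, which backward stability requires [8].

**Theorem 3.** *There are $n$, $c>0$, and matrices $A,N\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ with $A+A^T+N^TN\preceq-I$, for which the following holds. For every sufficiently small $\varepsilon>0$ there are a system $\zeta_\varepsilon=(A,N,B,C_\varepsilon)$ and a stable initial guess of order one with the properties below. The rows $C_\varepsilon$ have a nonzero limit as $\varepsilon\to0$.*

1. *There is a run of Algorithm 1 in which all solves but one are exact. The inexact solve has relative residual at most $\varepsilon$ and satisfies (2), and the matrix (3) has $\|F\|\le\varepsilon$. The iterates are stable and converge to a fixed point $\zeta_r^\sharp$.*
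2. *Let $\widetilde\zeta$ be any stable system, of any order, with $\|\widetilde\zeta-\zeta_\varepsilon\|_{H_2}\le c/\log(1/\varepsilon)$. Allow the initial $\check A$ and $\check N$ to change by the same amount. Then exact BIRKA on $\widetilde\zeta$ converges, and all its iterates have $H_2$ distance at least $c$ from $\zeta_r^\sharp$.*
3. *The squared $H_2$ error of $\zeta_r^\sharp$ exceeds that of the limit of the exact run on $\zeta_\varepsilon$ by at least $c$.*

The exact iterates will drift slowly along a circle, a short arc of which is repelling. An isolated error on that arc is amplified exponentially. A perturbation of the system changes the iteration analytically, and we show that it cannot start this growth.

### 5.1. BIRKA of Order One

Let $m=p=r=1$, and write $\check A=a$ and $\check N=\nu$. Nonzero values of $\check B,\check C$ only scale the solutions, so we take them to be $1$. Put

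$$
M=A+aI+\nu N,\qquad f(a,\nu)=-CM^{-1}B .
$$

Then $V=-M^{-1}B$ and $W=-M^{-T}C^T$, and

$$
W^TV=f_a,\qquad W^TNV=f_\nu,\qquad W^TMV=-f,\qquad CV=W^TB=f .
$$

In this section $x$ and $y$ denote new coordinates, defined together with a function $g$ by

$$
z=(x,y)=\Big(\frac{1+a}{1-a},\ \frac{\sqrt2\,\nu}{1-a}\Big),\qquad g(z)=(1-a)f(a,\nu).
$$

The stability region $2a+\nu^2<0$ becomes the disc $|z|<1$. With $\widehat g=g+z\cdot\nabla g$, the chain rule gives

$$
(W^TV,\ W^TAV,\ W^TNV)=(1-a)^{-2}\,\big(g_x+\widehat g,\ g_x-\widehat g,\ \sqrt2\,g_y\big).
$$

One step is therefore the map

$$
\Phi(z)=\frac{\nabla g(z)}{g(z)+z\cdot\nabla g(z)}. \tag{9}
$$

No breakdown occurs as long as $g\ne0$, $\widehat g\ne0$ and $|\Phi(z)|<1$.

Let $k_z$ be the system $(a,\nu,1,1)$. Then $\langle\zeta,k_z\rangle_{H_2}=f$ and $\|k_z\|_{H_2}^{2}=-1/(2a+\nu^2)$. At a fixed point, $(2a+\nu^2)f_a=-f$, so the reduced model $(f^2/f_a)k_z$ is the orthogonal projection of $\zeta$ onto the span of $k_z$. Its squared error is

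$$
\|\zeta\|_{H_2}^2-\tfrac12(1-|z|^2)\,g(z)^2 . \tag{10}
$$

We need two further facts.

*Nearby systems have nearby $g$.* For a stable system, $M$ is invertible for all complex $a,\nu$ with $2\operatorname{Re}a+|\nu|^2<0$. This follows by testing $M$ in the inner product defined by $H$. In this region,

$$
f(a,\nu)=\sum_{k\ge1}\nu^{k-1}\int_{\mathbb R_+^k}h_k(t)\,e^{a(t_1+\dots+t_k)}\,dt ,
$$

first for small $\nu$ and then by analytic continuation. The Cauchy-Schwarz inequality gives, for any two stable systems,

$$
|\widetilde g(z)-g(z)|\le\frac{\sqrt2\,\|\widetilde\zeta-\zeta\|_{H_2}}{\sqrt{1-|z|^2}},\qquad z\in\mathbb C^2,\ |z|<1. \tag{11}
$$

*Every real polynomial $g$ occurs.* Take as state space the polynomials in $\xi_1,\xi_2$ modulo terms of degree greater than $d\ge1$, with the monomials as an orthonormal basis. Let $T_i$ be multiplication by $\xi_i/10$, let $\mathbf 1$ be the constant polynomial, and put

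$$
A=-(I+T_1)^{-1}(I-T_1),\qquad N=\sqrt2\,(I+T_1)^{-1}T_2,\qquad B=(I+T_1)^{-1}\mathbf 1 . \tag{12}
$$

Then $g(z)=C(I-xT_1-yT_2)^{-1}\mathbf 1$. The coordinate $\xi_1^i\xi_2^j$ of $(I-xT_1-yT_2)^{-1}\mathbf 1$ is a nonzero multiple of $x^iy^j$. So every $g$ of degree at most $d$ is obtained from a row $C$ that depends linearly on $g$.

The bounds $\|A+I\|_2\le2/9$ and $\|N\|_2\le\sqrt2/9$ give $A+A^T+N^TN\preceq-I$. Moreover, **$V$, $AV$ and $NV$ are linearly independent** for every $z$ in the disc. Indeed, $V$ is an invertible element of the polynomial algebra, and $1+\xi_1/10$, $1-\xi_1/10$, $\xi_2$ are independent.

### 5.2. The System

Let $\mu=10^{-4}$ and $u=x^2+y^2-\frac14$. Define

$$
g_\delta=1+\tfrac23u-\tfrac89\Big(1+\mu+\frac x2\Big)u^2+\big(p(x)+q\,y^2\big)u^3+\tfrac23\,\delta y , \tag{13}
$$

where the polynomial $p$ and the number $q$ are chosen below. Let $\zeta^\delta$ be the realization (12) of $g_\delta$, and let $\Phi_\delta$ be its map (9).

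Write $z=\rho(\cos\theta,\sin\theta)$ and $s=\rho-\frac12$. For $\delta=0$, on the circle $s=0$ we have

$$
g=1,\qquad g_\rho=\tfrac23,\qquad g_{\rho\rho}=\tfrac43-\tfrac{16}9\big(1+\mu+\tfrac14\cos\theta\big),
$$

and near the circle $g_\theta=O(s^2)$. So the circle consists of fixed points of $\Phi_0$. Their radial multiplier is

$$
w(\theta)=\frac{g\,g_{\rho\rho}-2g_\rho^2}{(g+\rho g_\rho)^2}=-\mu-\frac{3+\cos\theta}{4}.
$$

In particular, $w(0)=-1-\mu$.

We choose $p$ and $q$ so that some orbits leaving $(\frac12,0)$ converge to another fixed point. Since $g_0$ is even in $y$, $\Phi_0$ restricts to a map $\Psi$ of the $x$-axis.

On $I_0=[-0.1,0.7]$, choose a smooth function $\Psi_0$ with values in $[0,0.95]$ such that

- $\Psi_0(x)=\frac12-(1+\mu)(x-\frac12)$ on $[0.1,0.6]$;
- $\Psi_0=0$ near $0$ and near the point $\Psi_0(0.4)=0.6+\mu/10$.

The function

$$
G_0(x)=\exp\int_{1/2}^x\frac{\Psi_0(t)}{1-t\Psi_0(t)}\,dt
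$$

satisfies $G_0'/(G_0+xG_0')=\Psi_0$, with $G_0>0$ and $G_0+xG_0'>0$. At $x=\frac12$ it has the same value and first two derivatives as $g_0(x,0)$. Since $u(x,0)$ has only this simple zero in $I_0$, $G_0$ equals $g_0(x,0)$ with a smooth function $p_0$ in place of $p$. Also,

$$
G_0(0)\le\exp\Big(-\int_{0.1}^{0.5}(1-t)\,dt\Big)=e^{-0.28},\qquad\text{so } G_0(0)^2<0.6 .
$$

Take a polynomial $p$ sufficiently close to $p_0$ in $C^2(I_0)$. Then $\Psi$ is close to $\Psi_0$ in $C^1(I_0)$, with three consequences.

- $\Psi$ fixes $\frac12$ and has derivative below $-1-\mu/2$ on $[0.4,0.6]$. So $0.4$ has iterated preimages $x_j\to\frac12$.
- $\Psi$ contracts an interval around $0$ into itself, and this interval contains $\Psi(\Psi(0.4))$.
- The fixed point $x_*$ in this interval is close to $0$, and $g_0(x_*,0)^2<0.6$.

Choose $q$ so that $\partial_y^2g_0(x_*,0)=0$. This is possible because $u(x_*,0)\ne0$, and it does not change $\Psi$. The Jacobian of $\Phi_0$ at $z_*=(x_*,0)$ is then $\operatorname{diag}(\Psi'(x_*),0)$, so $z_*$ is attracting.

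By continuity we obtain the following property, with no breakdown along the orbit.

> **(E)** For each fixed $j$ and all sufficiently small $\delta$, the $\Phi_\delta$-orbit of $(x_j,0)$ stays in a fixed compact subset of the disc and converges to a fixed point $z_*+O(\delta)$.

### 5.3. Exact Runs on Nearby Systems

Let $\widetilde\zeta$ be stable, with $\eta=\|\widetilde\zeta-\zeta^\delta\|_{H_2}\le c_0\delta$. All implied constants below are independent of $\delta$ and $\widetilde\zeta$, and $\delta>0$ is sufficiently small.

In polar coordinates, the map (9) is given by

$$
\tan(\theta'-\theta)=\frac{g_\theta}{\rho g_\rho},\qquad
\rho'\cos(\theta'-\theta)=\frac{g_\rho}{g+\rho g_\rho}.
$$

By (11), (13) and Cauchy's estimates, the map for $\widetilde\zeta$ therefore has the form

$$
\theta'=\theta+P(\theta,s),\qquad s'=Q(\theta,s).
$$

Here $P$ and $Q$ are real for real arguments, $2\pi$-periodic in $\theta$, and holomorphic for $|\operatorname{Im}\theta|\le\frac12$ and $|s|\le s_0$, with $s_0$ fixed. On this set,

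$$
\begin{aligned}
P&=\delta\cos\theta+O(\eta+\delta^2+|s|^2),&\qquad P_s&=O(\delta+|s|),\\
Q&=w(\theta)s+O(\delta+|s|^2),&\qquad Q_s&=w(\theta)+O(\delta+|s|).
\end{aligned} \tag{14}
$$

Fix $c_0$ so small that, whenever $s=O(\delta)$ and $\delta$ is small enough,

$$
|P-\delta\cos\theta|\le\delta/10. \tag{15}
$$

**Lemma 2.** *There is a real function $\varphi(\theta)$, with $\varphi,\varphi'=O(\delta)$, such that for real $\theta$ and small real $s$ the deviations $d=s-\varphi(\theta)$ and $d'=s'-\varphi(\theta')$ satisfy*

$$
|d'-w(\theta)d|\le O(\delta+|d|)\,|d|+e^{-1/(60\delta)}. \tag{16}
$$

*Proof.* Starting from $\varphi_0=0$, define

$$
e_j(\theta)=Q(\theta,\varphi_j(\theta))-\varphi_j\big(\theta+P(\theta,\varphi_j(\theta))\big),\qquad
\psi_j=\frac{e_j}{1-w},\qquad \varphi_{j+1}=\varphi_j+\psi_j .
$$

Let $D_j$ be the strip $|\operatorname{Im}\theta|\le\frac12-10j\delta$. On $D_0$ we have $|1-w|\ge1$ and $|e_0|\le C_0\delta$ for some constant $C_0$.

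We claim that $e_j$ is holomorphic on $D_j$ with $|e_j|\le2^{-j}C_0\delta$, for all $j\le1/(40\delta)$. Suppose that this holds up to $j$. Then $|\varphi_j|,|\varphi_{j+1}|\le2C_0\delta$ on $D_j$, so $|P|\le2\delta$ on their graphs by (15).

For $\theta\in D_{j+1}$, all points within $2\delta$ of $\theta$ are at least $8\delta$ from the boundary of $D_j$. At such points, $\varphi_j'=O(1)$ and $|\psi_j'|\le\sup_{D_j}|\psi_j|/(8\delta)$. Using (14) and $e_j=(1-w)\psi_j$, we get

$$
e_{j+1}(\theta)=\psi_j(\theta)-\psi_j\big(\theta+P(\theta,\varphi_{j+1}(\theta))\big)+O(\delta)\,\psi_j(\theta).
$$

Hence $\sup_{D_{j+1}}|e_{j+1}|\le(\frac14+O(\delta))\sup_{D_j}|e_j|$, which proves the claim.

Take $\varphi=\varphi_j$ with $j=\lfloor1/(40\delta)\rfloor$. The last strip has half-width at least $\frac14$, so $\varphi'=O(\delta)$ on the real axis. Since $(\log2)/40>1/60$, we have $|e_j|\le e^{-1/(60\delta)}$. The mean value theorem and (14) now give (16). ∎

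Let $z_0$ be the point $(\theta,s)=(-1,0)$.

**Lemma 3.** *Fix $L>0$. For sufficiently small $\delta$, every exact run on $\widetilde\zeta$ that starts within $L\delta$ of $z_0$ has $s_k=O(\delta)$ for all $k$ and converges. Its angle eventually lies in $[\frac12,2]$, and $|d_k|\le e^{-1/(150\delta)}$ whenever $\theta_k\ge-\frac12$.*

*Proof.* Initially $d_0=O(\delta)$ and $\theta_0\in[-1.05,-0.95]$. We use (15) and (16) inductively. The estimates below keep $d_k=O(\delta)$, with a constant that does not grow. On $[-1.05,1.2]$, the angle increases by at least $\delta/4$ and at most $1.1\delta$ per step.

*While $\theta_k<-\frac12$*, the factor multiplying $|d_k|$ in (16) is at most $0.98$. This phase lasts at least $0.4/\delta$ steps, so at its end $|d_k|\le e^{-0.008/\delta}$.

*While $|\theta_k|\le\frac12$*, the factor is at most $1+2\mu$, and the angle increases by at least $\delta/2$. This phase lasts at most $3/\delta$ steps. Throughout it, and at its exit,

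$$
|d_k|\le e^{6\mu/\delta}\Big(e^{-0.008/\delta}+\frac3\delta\,e^{-1/(60\delta)}\Big)\le e^{-1/(150\delta)}.
$$

*Afterwards* the angle remains in $[\frac12,2]$, because its increment is negative on $[1.9,2]$. The factor is again at most $0.98$, so the bound on $d_k$ persists.

It remains to prove convergence. On the rectangle $\frac12\le\theta\le2$, $s=O(\delta)$, Cauchy's estimate and (15) give $|P_\theta+\delta\sin\theta|\le\delta/5$. Hence $0\le1+P_\theta\le1-\delta/4$. Also $P_s,Q_\theta=O(\delta)$ and $|Q_s|\le0.98$. In the norm $|\Delta\theta|+\sqrt\delta\,|\Delta s|$, the map has a Lipschitz constant less than one on this rectangle. Successive differences therefore decay geometrically. ∎

### 5.4. The Inexact Run

We now take $\widetilde\zeta=\zeta^\delta$ and complete the proof of Theorem 3.

*A point that escapes.* Fix $\ell\in(0,\frac12)$ with $|w|\ge1+3\mu/4$ on $[-\ell,\ell]$. At $\delta=0$ and $s=0$, the Jacobian in the coordinates $(\theta,s)$ is $\operatorname{diag}(1,w)$. By the inverse function theorem, a point $(\theta',s')$ with $|\theta'|\le\ell$ and $|s'|$ small has a preimage $(\theta,s)$ with

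$$
|\theta-\theta'|+|s|=O(\delta+|s'|).
$$

For this preimage, (14) and (16) give

$$
|d|\le\frac{|d'|+e^{-1/(60\delta)}}{1+\mu/2},\qquad |\theta-\theta'|\le2\delta+O(|d|).
$$

Start at $(x_j,0)$ and take $\lfloor\ell/(5\delta)\rfloor$ successive preimages. The deviations decay geometrically, up to an exponentially small term. If $j$ is fixed and large enough, the terms $O(|d|)$ sum to less than $\ell/2$, so the angles stay in $[-\ell,\ell]$.

We arrive at a point $z^\sharp$ with $|\theta^\sharp|\le\ell$ and $|d^\sharp|\le e^{-c_1/\delta}$, for a constant $c_1>0$. By (E), its forward orbit converges to $z_*+O(\delta)$.

*An exact orbit that almost meets it.* The segment from $z_0$ to $\Phi_\delta(z_0)$ has length $O(\delta)$, so Lemma 3 applies to all its points. Its forward images join to form a continuous curve, along which the angle passes from $-1$ to at least $\frac12$. Hence some point of the segment has an iterate $z_k$, $k\ge1$, whose angle is exactly $\theta^\sharp$. We take that point as the initial guess. By Lemma 3,

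$$
|z_k-z^\sharp|\le2e^{-c_2/\delta},\qquad c_2=\min(c_1,1/150).
$$

*The inexact solve.* Consider step $k$, with current parameters $(a,\nu)$ and exact solutions $V,W$. Let $(a^\sharp,\nu^\sharp)$ correspond to $z^\sharp$, and put

$$
\tau=-\frac{f(a,\nu)}{a+a^\sharp+\nu\nu^\sharp}.
$$

The denominator is bounded away from zero, because both points lie in a compact part of the stability region. We require

$$
\widetilde W^TV=\tau,\qquad \widetilde W^TAV=a^\sharp\tau,\qquad \widetilde W^TNV=\nu^\sharp\tau . \tag{17}
$$

The exact $W$ satisfies the same equations with $z_k$ in place of $z^\sharp$. The vectors $V,AV,NV$ are independent, uniformly on compact sets. So (17) has a solution with $\|\widetilde W-W\|=O(e^{-c_2/\delta})$.

The step that uses $V$ and $\widetilde W$ leads to $z^\sharp$. The choice of $\tau$ gives $\widetilde W^TMV=-f$. Hence $\widetilde W^TB=f\ne0$, and the residual $R_C=M^T\widetilde W+C^T$ satisfies $R_C^TV=0$. Since $R_B=0$, condition (2) holds. The relative residual and the matrix (3) are both $O(e^{-c_2/\delta})$.

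Finally, put

$$
\delta=\frac{c_2}{2\log(1/\varepsilon)},\qquad \zeta_\varepsilon=\zeta^\delta .
$$

Then $e^{-c_2/\delta}=\varepsilon^2$, and assertion 1 follows by performing all other steps exactly.

For assertion 2, choose $c$ small enough that Lemma 3 applies to $\widetilde\zeta$ and to the changed initial guess. Every exact iterate is then a multiple of some $k_z$ with $|z|=\frac12+O(\delta)$. The model $\zeta_r^\sharp$ is a multiple of $k_{z_*+O(\delta)}$, and its norm is bounded below. Distinct points $z$ give nonparallel systems $k_z$, as their first two kernels show. Compactness gives the required positive distance.

For assertion 3, the quantity subtracted in (10) is $3/8+O(\delta)$ for the exact limit. For $\zeta_r^\sharp$ it is at most $0.3+O(\delta)$. This completes the proof of Theorem 3. ∎

Along the inexact run, the condition number of $M$ and the norm of the oblique projector $V(W^TV)^{-1}W^T$ stay bounded as $\varepsilon\to0$. Ill-conditioned solves therefore play no part in the failure. The systems are also dissipative, so they belong to the class treated in Section 4.1.

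## 6. Conclusions

Backward stability of every step does not make BIRKA backward stable. With Petrov-Galerkin solves of tolerance $\varepsilon$, the backward error of the output can be as large as $c/\log(1/\varepsilon)$. Under Assumption 1, recycling the earlier solutions and keeping the accumulated perturbation gives a backward error $O(\varepsilon)$ for the whole run, in the matrix $A$ alone. At a stable, minimal, linearly attracting limit, the $H_2$ backward error is amplified by at most $1/(1-\lambda)$ to first order.

The positive result concerns solver errors only. This restriction matters, since the jump from $z_k$ to $z^\sharp$ in Section 5.4 could also come from a small error in storing the iterate. Algorithm 3 keeps up to $2rK$ vectors and solves dense problems of order up to $2r^2K$. We have not tested it numerically, and we make no claim about its running time.

Two questions remain open here. The first is whether Assumption 1 can be weakened to invertibility of $\mathcal L$ alone while keeping $O(r)$ solver calls per step. The second is whether the logarithmic backward error of Theorem 3 also occurs for linear systems.
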